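\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb,times,url}

\newcommand{\FF}{{\cal F}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Label}{\textsf{Label}}

\title{Listing the Non-Isomorphic Graphs of a\\ Degree Sequence with Polynomial Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a deterministic algorithm that, for any degree sequence, lists the simple graphs with that sequence, one from each isomorphism class, with polynomial delay. The degrees are unrestricted, so the result covers regular graphs, for which isomorphism testing is as hard as it is in general. The algorithm stores a polynomial amount of data per graph listed, so its memory may be exponential in the number of vertices. For edge-colorings of $K_n$ that are constrained only by a degree matrix, it follows that: (1) with two colors they can be listed modulo weak isomorphism with polynomial delay; whereas (2) with three or more colors this is impossible unless $\mathrm{P}=\mathrm{NP}$, by a known hardness result.
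\end{abstract}

\section{Introduction}\label{sec:intro}

This paper shows that the graphs with a prescribed degree sequence can be enumerated modulo isomorphism in polynomial time per graph. This is one of the classical tasks of constructive enumeration. Its special cases include generating the regular graphs of a given order and degree, and the Boolean matrices with given row and column sums modulo row and column permutations.

Our starting point is the methodology of Codish, Frank, Itzhakov and Miller~\cite{CFIM14}, which later led to the proof that $R(4,3,3)=30$~\cite{CFIM16}. They abstract an edge-coloring by its \emph{degree matrix}, which records the degree of each vertex in each color, and they search separately under each matrix. Their symmetry breaking constraints remove only some of the isomorphic copies. In the search for $(3,3,3;13)$ colorings, 129{,}188 solutions survive, and a graph isomorphism tool then reduces these to 78{,}892 classes. This raises a basic question about the abstraction itself. Can the colorings represented by a degree matrix be generated without duplicates, at a provably polynomial cost per class? With two colors, a degree matrix amounts to a degree sequence.

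The apparent obstacle is graph isomorphism. Any two graphs with the same degrees are connected by switches that exchange two edges for two others, so all of them are easy to reach. But each graph reached must be compared with those already found, and isomorphism testing is as hard for regular graphs as it is for all graphs~\cite{Booth}. Canonical forms give polynomial delay when the degrees are bounded~\cite{BabaiLuks} and quasipolynomial delay in general~\cite{Babai}. Recent preprints lower the cost of isomorphism testing to $n^{O(\log n)}$~\cite{HJ} and to $n^{o(\log n)}$~\cite{Sublog}, but not to a polynomial.

We avoid this obstacle by using the graphs already found to recognize the next one. The main step is to construct a \emph{ranking} of the graphs with the given degrees. The rank is an isomorphism invariant, is computable in polynomial time, and takes $O(n^4)$ values. A graph of the lowest rank is easy to put in canonical form. Every other graph can be changed in at most 12 vertex pairs to a graph of lower rank \emph{with the same degrees}. We identify a graph by following one descending path and consulting a table along it. When the table lacks an entry we have met a new isomorphism class with the prescribed degrees, and this class pays for the work of extending the table.

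We construct the ranking in two steps. First, we make switches that spread out the degree counts arising in color refinement. When no such change is available, the graph falls apart into disjoint regular and biregular blocks. Then, we simplify each block by splitting off cliques or complete bipartite graphs and taking complements, much as in Euclid's algorithm.

Throughout the paper, algorithms are deterministic and run on a random access machine, and ``polynomial'' means polynomial in the number $n$ of vertices. The memory grows in proportion to the output. The exponents are large and we do not optimize them. The results concern degree constraints alone, and give no delay bound in the presence of further constraints such as forbidden cliques.

Orderly generation~\cite{Faradzev,Read} and canonical augmentation~\cite{McKay} are the standard practical methods for isomorph-free generation, and Meringer~\cite{Meringer} gives a fast generator for regular graphs. They rely on canonicity tests for which no general polynomial bound is known. Goldberg~\cite{Goldberg} lists all unlabeled graphs of a given order with polynomial delay and polynomial space, using the fact that most graphs are easy to canonize. Closest to our work, Ramon and Nijssen~\cite{RN} obtain polynomial delay for monotone graph classes, by identifying each graph through stored information about its smaller subgraphs. A similar use of tables goes back to the subgroup ladders of Schmalz~\cite{Schmalz}. Section~\ref{sec:table} adapts this idea. It does not apply directly, because deleting an edge changes the degrees, and the subgraphs of the solutions can far outnumber the solutions.

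Our main contribution is the ranking, which replaces edge deletion by a descent that never leaves the set of solutions. To our knowledge, polynomial delay was not previously known even for regular graphs of unbounded degree.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple, have vertex set $V=[n]$ unless stated otherwise, and are identified with their edge sets. We write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and $\deg(v,Y)=|N(v)\cap Y|$. A \emph{switch} on four distinct vertices replaces two edges $ya,zb$ by two non-edges $yb,za$. A \emph{move} is a set $t$ of at most 12 vertex pairs, and $G\oplus t$ is the graph obtained from $G$ by toggling these pairs. The number $\mu$ of moves is polynomial. We fix lexicographic orders on graphs and on moves.

\begin{definition}[\textbf{instance}]
An instance consists of a function $d\colon V\to\{0,\ldots,n-1\}$ and an ordered partition $P_0$ of $V$ such that $d$ is constant on each cell. Its solutions form the set $\FF$ of graphs in which every vertex $v$ has degree $d(v)$. Its symmetry group $\Gamma_0$ consists of the permutations of $V$ that preserve each cell of $P_0$.
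\end{definition}

When $P_0$ is the partition by degree, the orbits of $\Gamma_0$ on $\FF$ correspond to the isomorphism classes of graphs with degree sequence $d$. A finer $P_0$ describes graphs with several types of vertices.

To accommodate weak isomorphism, we let $S_n\times S_2$ act on graphs and on moves. The first factor permutes vertices. The nontrivial element of the second factor complements graphs and fixes moves. Thus $\gamma(G\oplus t)=\gamma(G)\oplus\gamma(t)$ for every $\gamma\in S_n\times S_2$.

\begin{definition}[\textbf{canonical form, labeling}]
Let $\Gamma\leq S_n\times S_2$ map $\FF$ to itself. A canonical form on a union of $\Gamma$-orbits selects one graph in each orbit, and $\can(G)$ denotes the graph selected in the orbit of $G$. To \emph{label} $G$ is to compute $\can(G)$, an element of $\Gamma$ that maps $G$ to $\can(G)$, and generators of the stabilizer $\Aut(G)$ of $G$ in $\Gamma$.
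\end{definition}

An algorithm has \emph{polynomial delay} if the time before its first output, between consecutive outputs, and after its last output is polynomial. If there is no output, it must halt in polynomial time.

We rely on two classical results.

\begin{theorem}[\cite{FHM,Hakimi}]\label{thm:switch}
In polynomial time one can find a graph in $\FF$ or determine that there is none. Any two graphs in $\FF$ are connected by a sequence of switches.
\end{theorem}

\begin{theorem}[see \cite{Seress}]\label{thm:groups}
Let a subgroup of $S_n\times S_2$ be given by polynomially many generators, together with their action on a set of polynomial size. In polynomial time one can compute the orbit of a point, group elements mapping it to each point of its orbit, and generators of its stabilizer. One can also reduce the generating set to $O(n^2)$ elements.
\end{theorem}

We also need the equality case of a standard inequality on degrees.

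\begin{lemma}\label{lem:tight}
Let $S$ and $T$ be disjoint subsets of $W\subseteq V$. In every graph,
\[
\sum_{v\in S}\deg(v,W)-\sum_{v\in T}\deg(v,W)\;\leq\;|S|\,(|W|-|T|-1).
\]
Equality holds if and only if each vertex of $S$ is adjacent to all other vertices of $W\setminus T$, and no vertex of $T$ has a neighbor in $W\setminus S$.
\end{lemma}
\begin{proof}
The edges between $S$ and $T$ cancel, so the left side equals
$\sum_{v\in S}\deg(v,W\setminus T)-\sum_{v\in T}\deg(v,W\setminus S)$. \qed
\end{proof}

\section{Searching Modulo Isomorphism with Rankings}\label{sec:table}

In this section we reduce our main theorem to the construction of a ranking.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance, outputs exactly one graph from each orbit of $\Gamma_0$ on $\FF$, with generators of its stabilizer, with polynomial delay. The memory used up to the $j^{th}$ output is at most $j$ times a polynomial.
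\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:list} below to the ranking of Theorem~\ref{thm:rank}. \qed
\end{proof}

For the rest of the section, $\Gamma\leq S_n\times S_2$ maps $\FF$ to itself.

\begin{definition}[\textbf{ranking}]
A ranking for $\Gamma$ is a function $\rho$ from $\FF$ to a linearly ordered set of polynomial size $R$, with least element $0$, such that:
\begin{description}
\item[(R1)] $\rho$ is constant on orbits, and ranks can be computed and compared in polynomial time;
\item[(R2)] if $\rho(G)>0$, then the set $D(G)$ of moves $t$ with $G\oplus t\in\FF$ and $\rho(G\oplus t)<\rho(G)$ is nonempty;
\item[(R3)] the graphs of rank $0$ have a canonical form for which they can be labeled in polynomial time.
\end{description}
\end{definition}

We extend the canonical form of (R3) to all of $\FF$ by induction on the rank. Let $\rho(G)>0$ and $t\in D(G)$. The \emph{key} of $(G,t)$ is the pair $(B,s)$ given by
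\begin{equation}\label{eq:key}
B=\can(G\oplus t),\qquad s=\min\{\lambda(t)\mid \lambda\in\Gamma,\ \lambda(G\oplus t)=B\}.
\end{equation}
A \emph{witness} is an element $\lambda_t$ that attains this minimum. It satisfies $\lambda_t(G)=B\oplus s$. Once $G\oplus t$ has been labeled, Theorem~\ref{thm:groups}, applied to the action on moves, gives the key and a witness in polynomial time.

\begin{lemma}\label{lem:key}
The pairs $(G,t)$ and $(H,u)$ have the same key if and only if some $\gamma\in\Gamma$ satisfies $\gamma(G)=H$ and $\gamma(t)=u$.
\end{lemma}
\begin{proof}
Such a $\gamma$ maps $G\oplus t$ to $H\oplus u$. The two pairs therefore give the same $B$, and $\lambda\mapsto\lambda\gamma^{-1}$ shows that the same set of moves is minimized in~(\ref{eq:key}). Conversely, if both keys are $(B,s)$, then witnesses map both pairs to $(B\oplus s,s)$. \qed
\end{proof}

By (R1), $D(\gamma(G))=\gamma(D(G))$. Hence all graphs in an orbit have the same set of keys, and graphs in different orbits share no key. We define $\can(G)=B\oplus s$, where $(B,s)$ is the least key of $G$.

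Evaluating this definition directly may take exponential time. The following procedure, $\Label(G)$, instead uses a table indexed by keys. The table starts empty and is retained between calls. We store it as a trie, so that each access takes polynomial time.

\begin{enumerate}
\item If $\rho(G)=0$, label $G$ by (R3) and return.
\item Choose any $t\in D(G)$ and call $\Label(G\oplus t)$. We refer to this call as the \emph{probe}. Compute the key $(B,s)$ of $(G,t)$ and a witness $\lambda_t$.
\item If the key is in the table, its entry is a labeling of $B\oplus s=\lambda_t(G)$. Transfer this labeling to $G$ using $\lambda_t$, and return.
\item Otherwise the call is a \emph{miss}. Call $\Label(G\oplus u)$ for every other $u\in D(G)$, and compute all keys and witnesses $\lambda_u$. From these, label $G$. For each $u\in D(G)$, store the corresponding labeling of $\lambda_u(G)$ under the key of $(G,u)$, and return.
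\end{enumerate}

To label $G$ in Step~4, let $u_0$ be a move with the least key, so that $\lambda_{u_0}(G)=\can(G)$. The stabilizer of $u_0$ in $\Aut(G)$ equals its stabilizer in $\Aut(G\oplus u_0)$, which we compute by Theorem~\ref{thm:groups}. By Lemma~\ref{lem:key}, the orbit of $u_0$ under $\Aut(G)$ consists of the moves $u$ with the least key, and $\lambda_u^{-1}\lambda_{u_0}\in\Aut(G)$ maps $u_0$ to $u$. These elements and the stabilizer generate $\Aut(G)$. We always reduce generating sets to $O(n^2)$ elements. Thus \Label\ is correct, and each call does polynomial work apart from its recursive calls.

\begin{lemma}[\textbf{cost of labeling}]\label{lem:cost}
Consider any moment in a sequence of external calls to \Label. Suppose that $q$ external calls have started, and that $r$ distinct canonical forms have been returned by external or recursive calls. Then the time spent in \Label\ is at most $q+r+1$ times a polynomial.
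\end{lemma}
\begin{proof}
Ranks decrease along the recursion. So at most $R$ calls are active at once, and two calls on the same orbit are never nested. A completed miss stores every key of its orbit, so no orbit causes two misses. Hence there have been at most $r+R$ misses.

Every call other than a probe is external or is made in Step~4. There are at most $q+\mu(r+R)$ such calls. Each starts a chain of successive probes, of length at most $R$, and these chains contain all calls. So there have been at most $R\,(q+\mu(r+R))$ calls. \qed
\end{proof}

\begin{lemma}\label{lem:list}
Given a ranking for $\Gamma$, one graph from each orbit of $\Gamma$ on $\FF$, with generators of its stabilizer, can be listed with polynomial delay. The memory used up to the $j^{th}$ output is at most $j$ times a polynomial.
\end{lemma}
\begin{proof}
We maintain a list $L$. Whenever any call to \Label\ returns a canonical form that is not yet in $L$, we append it, with generators of its stabilizer. Membership in $L$ is tested with a second trie. If $\FF$ is nonempty, we first label one of its graphs. Then we traverse the growing list $L$, and for each graph in it we label all graphs that differ from it by one switch. At the end, the union of the orbits represented in $L$ is closed under switches. By Theorem~\ref{thm:switch} it equals $\FF$.

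At every moment $q\leq 1+n^4|L|$ and $r=|L|$. By Lemma~\ref{lem:cost}, there is a polynomial $p$ such that the number of steps taken is always at most $p(n)(|L|+1)$. So after $p(n)(j+1)$ steps the list has at least $j$ entries, and at that time we output the $j^{th}$ entry. When the search ends, we output the remaining entries one by one. The memory bound follows from the bound on the number of steps. \qed
\end{proof}

\section{Reducing a Graph to Regular Blocks}\label{sec:refine}

We now construct the first part of the ranking for $\Gamma_0$. It is based on a version of color refinement that examines one cell at a time.

Let $Q$ be a partition of $V$. The \emph{$Q$-degrees} of a graph are the numbers $\deg(v,Y)$ for $v\in V$ and $Y\in Q$. For cells $W,Y\in Q$, possibly equal, the \emph{block} $\{W,Y\}$ consists of the vertex pairs with one end in $W$ and the other in $Y$. A block is \emph{mixed} if it contains both an edge and a non-edge.

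\begin{definition}[\textbf{flexible vertex}]
Let $W,Y\in Q$ and $y\in W$. We say that $y$ is flexible towards $Y$, relative to $Q$, if there are $z\in W\setminus\{y\}$ and $a,b\in Y\setminus\{y,z\}$ such that $ya,zb$ are edges and $yb,za$ are not.
\end{definition}

The switch on these four vertices stays inside the block $\{W,Y\}$ and preserves the $Q$-degrees. The next lemma shows that flexibility is a property of the degrees alone. It is essentially contained in the work of Barrus and West on alternating 4-cycles~\cite{BW}. We give a direct proof.

\begin{lemma}\label{lem:flex}
If $G$ and $H$ have the same $Q$-degrees, then $y$ is flexible towards $Y$ in $G$ if and only if it is so in $H$.
\end{lemma}
\begin{proof}
Suppose that $y\in W$ is not flexible towards $Y$ in $G$, and let $A=N_G(y)\cap Y$. We show that $N_H(y)\cap Y=A$ for every $H$ with the same $Q$-degrees. This suffices, because flexibility in any such $H$ would give a switch that changes this set.

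Assume first that $W\neq Y$. For each $z\in W$, the set $N_G(z)\cap Y$ contains $A$ or is contained in $A$. Hence
\[
\sum_{a\in A}\deg(a,W)=\sum_{z\in W}\min\big(\deg(z,Y),|A|\big).
\]
Both sides depend only on the $Q$-degrees. In $H$, the left side equals $\sum_{z\in W}|N_H(z)\cap A|$, and each of these terms is at most the corresponding term on the right. So all are equal. For $z=y$ this gives $N_H(y)\cap Y=A$.

Now assume that $W=Y$, and put $B=W\setminus(A\cup\{y\})$. In $G$, each $z\in W\setminus\{y\}$ has no neighbor in $B$ or is adjacent to all of $A\setminus\{z\}$. Let $S$ be the set of vertices of $A$ with a neighbor in $B$, and let $T$ be the set of vertices of $B$ with a non-neighbor in $A$. Then each vertex of $S$ is adjacent to all other vertices of $W\setminus T$, and no vertex of $T$ has a neighbor in $W\setminus S$. Moreover $S=A$ or $T=B$, since a vertex of $A\setminus S$ and a vertex of $B\setminus T$ could be neither adjacent nor non-adjacent.

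If $T=B$, the sets $S\cup\{y\}$ and $T$ give equality in Lemma~\ref{lem:tight} for $G$, and hence for $H$. So $A\subseteq N_H(y)$. If $S=A$, the sets $S$ and $T\cup\{y\}$ give equality, so $N_H(y)\cap W\subseteq A$. In both cases $\deg(y,W)=|A|$ completes the proof. \qed
\end{proof}

\begin{definition}[\textbf{refinement sequence}]
For $G\in\FF$, start from $P_0$ and $Q_0=\{V\}$. While $P_i\neq Q_i$, perform \emph{round $i$} as follows. Let $X_i$ be the first cell of $P_i$ that is not a cell of $Q_i$, and let $X_i'$ be the rest of the cell of $Q_i$ that contains it. Obtain $Q_{i+1}$ by splitting that cell into $X_i$ and $X'_i$. Obtain $P_{i+1}$ by splitting each cell of $P_i$, in place, in increasing order of $\deg(\cdot,X_i)$.
\end{definition}

By induction, $P_i$ refines $Q_i$, and vertices in one cell of $P_i$ have the same $Q_i$-degrees. After fewer than $n$ rounds the two partitions coincide in the \emph{final partition} $P$. Each block of $P$ is thus a regular graph, or a bipartite graph with constant degree on each side. Replacing $G$ by $\gamma(G)$, for $\gamma\in\Gamma_0$, replaces all of these partitions by their images under $\gamma$.

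\begin{definition}[\textbf{open round}]
Round $i$ is open if some vertex $y$, lying in a cell of $P_{i+1}$ of size at least two, is flexible towards both $X_i$ and $X'_i$ relative to $Q_{i+1}$. Otherwise it is closed. The \emph{spread} of round $i$ is $f_i=\sum_{v\in V}\deg(v,X_i)^2$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $Q_i$ be computed from $G$, and let $H$ have the same $Q_i$-degrees as $G$. Then $G$ and $H$ have the same partitions $P_j,Q_j$ for all $j\leq i$. A round $j<i$ is open for $H$ if and only if it is open for $G$.
\end{lemma}
\begin{proof}
For $j<i$, each cell of $Q_{j+1}$, and in particular $X_j$, is a union of cells of $Q_i$. So the $Q_{j+1}$-degrees agree. The first claim follows by induction on $j$, and the second from Lemma~\ref{lem:flex}. \qed
\end{proof}

\begin{lemma}[\textbf{increasing the spread}]\label{lem:spread}
If round $i$ is open, then some sequence of at most three switches preserves the $Q_i$-degrees and increases $f_i$ by two.
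\end{lemma}
\begin{proof}
Let $y$ be as in the definition, let $y'\neq y$ lie in the same cell of $P_{i+1}$, and let $W$ be the cell of $Q_{i+1}$ that contains both. The two vertices have the same degree into $X_i$, and $X_i$ contains both or neither of them. So they have equally many neighbors in $X_i\setminus\{y,y'\}$.

Suppose that these two sets of neighbors are equal. Take $z,a,b$ showing that $y$ is flexible towards $X_i$, and perform their switch. Here $z\neq y'$, since otherwise $a$ would distinguish the two sets. For $c\in\{a,b\}\setminus\{y'\}$, the switch toggles $yc$ but not $y'c$, so the two sets now differ. Thus, after at most one switch inside $\{W,X_i\}$, some $x\in X_i\setminus\{y,y'\}$ is adjacent to $y$ and not to $y'$.

The block $\{W,X'_i\}$ is disjoint from $\{W,X_i\}$. In the same way, after at most one switch inside it, some $x'\in X'_i\setminus\{y,y'\}$ is adjacent to $y'$ and not to $y$. So far the $Q_{i+1}$-degrees are unchanged.

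Now replace $yx,y'x'$ by $yx',y'x$. The $Q_{i+1}$-degrees of $x$ and $x'$ do not change, because $y,y'\in W$. The $Q_i$-degrees of $y$ and $y'$ do not change, because $X_i\cup X'_i$ is a cell of $Q_i$. The degrees of $y$ and $y'$ into $X_i$ change from a common value $e$ to $e-1$ and $e+1$. So $f_i$ increases by two. \qed
\end{proof}

\begin{example}
Let $G$ be the path $1,2,3,4,5,6$ and let $P_0=(\{1,6\},\{2,3,4,5\})$. Then $X_0=\{1,6\}$, and round $0$ is open with $y=2$ and $y'=5$. Replacing the edges $\{2,1\},\{5,4\}$ by $\{2,4\},\{5,1\}$ raises $f_0$ from $2$ to $4$. The result is a triangle together with a path on three vertices. Its final partition has no mixed block.
\end{example}

\begin{lemma}[\textbf{disjoint blocks}]\label{lem:disjoint}
If all rounds are closed, then each cell of the final partition belongs to at most one mixed block.
\end{lemma}
\begin{proof}
We first show that if $\{Y,U\}$ is a mixed block of $P$, then every $y\in Y$ is flexible towards $U$ relative to $P$. For $z\in Y\setminus\{y\}$, the vertices $y$ and $z$ have equally many neighbors in $U\setminus\{y,z\}$. If $y$ is not flexible, they therefore have the same neighbors there, for every $z$. Since the block is mixed and its degrees are constant on each cell, $y$ has a neighbor $a$ and a non-neighbor $b$ in $U\setminus\{y\}$. If $U\neq Y$, then $a$ is adjacent to all of $Y$ and $b$ to none of it, although they have the same degree into $Y$. If $U=Y$, then taking $z=a$ shows that $ab$ is not an edge, and taking $z=b$ shows that it is. Both cases are contradictory.

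Now suppose that $\{Y,U\}$ and $\{Y,U'\}$ are mixed, with $U\neq U'$. Then any $y\in Y$ is flexible towards both $U$ and $U'$, and in particular $|Y|\geq2$. Some round $i$ separates $U$ from $U'$ in the sequence $Q_0,Q_1,\ldots$, say with $U\subseteq X_i$ and $U'\subseteq X'_i$. The same choices of $z,a,b$ show that $y$ is flexible towards $X_i$ and $X'_i$ relative to $Q_{i+1}$. Since $Y$ lies in one cell of $P_{i+1}$, round $i$ is open. \qed
\end{proof}

\section{Simplifying Regular Blocks}\label{sec:blocks}

The moves of Section~\ref{sec:refine} do not help inside a regular block. There we use components and complements instead.

\begin{definition}[\textbf{piece, decomposition}]
A \emph{piece} is a regular graph, or a bipartite graph with designated first and second sides and constant degree on each side. For pieces of the second kind, only pairs across the sides are considered, and isomorphisms preserve each side. The \emph{density} is the fraction of pairs that are edges. A piece is \emph{uniform} if it is complete or empty.

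The \emph{sparse form} of a non-uniform piece is the piece itself if its density is at most $1/2$, and its complement otherwise. If the sparse form is connected, the piece is \emph{prime}. Otherwise the components of the sparse form, which are pieces of the same kind, are its \emph{children}.
\end{definition}

Passing repeatedly to children gives a tree. Its \emph{leaves} are uniform or prime, and their vertex sets partition that of the original piece.

\begin{lemma}\label{lem:local}
Let $L$ be a prime leaf of a piece, and toggle pairs inside $L$ so that its degrees are preserved, obtaining $L'$. The leaves of the modified piece are the old leaves other than $L$, together with the leaves of $L'$.
\end{lemma}
\begin{proof}
A piece of density greater than $1/2$ is connected. Indeed, in the regular case any two non-adjacent vertices have a common neighbor, and in the bipartite case any two vertices on one side do.

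Follow the path from the root to $L$. The densities along it are unchanged, and so are the decisions to complement. A piece strictly between the root and $L$ is connected while its sparse form is not. So its density exceeds $1/2$, and it remains a component of the sparse form of its parent. If $L$ is the root or $L'$ is connected, the claim follows. Otherwise $L'$ has density at most $1/2$ and is its own sparse form. Its children then become children of the parent of $L$, which gives the stated leaves. \qed
\end{proof}

We measure how far a prime piece is from splitting off a clique or a complete bipartite graph. A $\delta$-regular graph on $2\delta+1$ vertices cannot be disconnected, so in that case we use a different target.

\begin{definition}[\textbf{defect}]
Let $H$ be the sparse form of a prime piece $L$, and take all neighborhoods in $H$. If $L$ is of the bipartite kind, $\df(L)$ is the minimum, over edges $uw$ of $H$, of the number of non-edges between $N(w)$ and $N(u)$.

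Otherwise $H$ is $\delta$-regular on a set $W$ of $m\geq2\delta+1$ vertices. For $v\in W$ let
\[
T_v=\begin{cases}N[v] & \mbox{if } m\geq 2\delta+2,\\ W\setminus N[v] & \mbox{if } m=2\delta+1.\end{cases}
\]
Let $e_v$ be the number of non-edges inside $T_v$, and let $g_v$ be the number of vertices of $N(v)$ with no neighbor in $T_v$. Then $\df(L)=\min_v\,(m\,e_v+g_v)$.
\end{definition}

A prime piece on $m$ vertices has defect at most $m^3$.

\begin{lemma}[\textbf{decreasing the defect}]\label{lem:defect}
Let $L$ be prime with $\df(L)>0$. One can toggle at most six of its pairs, preserving all degrees, so that the result has at least two leaves or is prime with smaller defect.
\end{lemma}
\begin{proof}
We work in the sparse form $H$. It suffices to decrease the quantity minimized in the definition, at an edge or vertex that attains the minimum. If the new sparse form is connected, the defect has decreased. If it is not, there are at least two leaves.

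\paragraph{\bf case 1: bipartite pieces.}
Let the sides be $U$ and $W$, and let $uw$ attain the minimum, with $u\in U$. Put $A=N(u)$ and $B=N(w)$. Vertices of $U$ have degree $|A|\leq|W|/2$, and vertices of $W$ have degree $|B|$. Take a non-edge $xy$ with $x\in B$ and $y\in A$. Then $x\neq u$ and $y\neq w$. Also $x$ has a neighbor $y'\notin A$, and $y$ has a neighbor $x'\notin B$. If $x'y'$ is a non-edge, replace $xy',x'y$ by $xy,x'y'$.

Suppose that $x'y'$ is an edge. The vertex $x'$ has at most $|A|-1$ neighbors in $W\setminus A$, so it has a non-neighbor $q$ there. The sets $N(q)$ and $N(y')$ have equal size and differ at $x'$, so there is $p\in N(q)\setminus N(y')$. Since $q\notin A$, we have $p\neq u$. Replace $xy',x'y,pq$ by $xy,x'q,py'$.

Either change preserves all degrees and the sets $N(u)$ and $N(w)$. The only pair between $B$ and $A$ that it toggles is $xy$, which becomes an edge.

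\paragraph{\bf case 2: regular pieces with $e_v>0$.}
Let $v$ attain the minimum, and put $T=T_v$ and $O=W\setminus T$. Then $|T|\leq\delta+1\leq|O|$. Take a non-edge $xy$ inside $T$. Each of $x,y$ has at most $\delta-1$ neighbors in $T$, and hence has a neighbor in $O$. Let $x'\in O$ be a neighbor of $x$. If $y$ has a neighbor $y'\in O\setminus N[x']$, replace $xx',yy'$ by $xy,x'y'$.

Otherwise all neighbors of $y$ in $O$ lie in $N[x']$. Let $y'$ be one of them, possibly equal to $x'$. As $x'$ has at most $\delta-1$ neighbors in $O$, there is $q\in O\setminus N[x']$. Then $q\neq y'$, and $q$ is adjacent to neither $x'$ nor $y$. These are two of the $\delta+1$ vertices of $N[y']$, so there is $p\in N(q)\setminus N[y']$. Replace the edges $xx',qp,y'y$ by the non-edges $x'q,py',yx$. These six pairs are distinct, since $x\neq y$, $x',y'\in O$, and $q\notin\{x,y,x',y',p\}$.

Either change preserves all degrees, and $xy$ is the only pair inside $T$ that it toggles. We check that it does not touch $v$.
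\begin{itemize}
\item If $T=N[v]$, then $v\in T$ has no neighbor in $O$. But $x',y',q$ lie in $O$, and $x,y,p$ have neighbors there.
\item If $O=N[v]$, then $v\in O$ is adjacent to the rest of $O$ and to nothing in $T$. But $x,y$ lie in $T$, the vertices $x',y'$ have neighbors in $T$, and each of $q,p$ is non-adjacent to some other vertex of $O$.
\end{itemize}
So $T_v$ is unchanged and $e_v$ drops by one. Since $0\leq g_v<m$ always holds, $m\,e_v+g_v$ decreases.

\paragraph{\bf case 3: regular pieces with $e_v=0$.}
Again let $v$ attain the minimum. If $m\geq2\delta+2$, the clique $N[v]$ would be a proper component of $H$. So $m=2\delta+1$, and $T_v$ is a clique on $\delta$ vertices. Each of its vertices has exactly one neighbor in $N(v)$, so exactly $\delta$ edges join $T_v$ to the $\delta$ vertices of $N(v)$.

Since $g_v>0$, some $z\in N(v)$ has no neighbor in $T_v$, and therefore some $x\in N(v)$ has at least two. The vertex $z$ is adjacent to all of $N[v]\setminus\{z\}$, while $x$ has a non-neighbor $r\in N(v)\setminus\{x,z\}$. Let $o\in T_v$ be a neighbor of $x$, and replace $xo,zr$ by $zo,xr$. This preserves $N(v)$ and $e_v$, and decreases $g_v$ by one. \qed
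\end{proof}

\begin{lemma}\label{lem:easy}
Consider the pieces all of whose prime leaves have defect zero. In polynomial time, one can number the vertices of such a piece (each side separately, in the bipartite case) so that isomorphic pieces yield identical numbered graphs. One can also compute generators of its automorphism group.
\end{lemma}
\begin{proof}
We proceed from the leaves to the root. For a uniform piece any numbering will do, and the group is the symmetric group on the vertices, or on each side.

A prime piece of the bipartite kind has positive defect, since otherwise $N(u)\cup N(w)$ would be a proper component of its sparse form. So let $H$ be the sparse form of a prime regular piece, and let $v$ satisfy $e_v=g_v=0$. As in case~3 above, $m=2\delta+1$, the set $T_v$ is a clique, and each of its vertices has exactly one neighbor in $N(v)$. Since $g_v=0$, the edges between $N(v)$ and $T_v$ form a perfect matching. By regularity, the non-edges inside $N(v)$ form a perfect matching of $N(v)$.

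Number $v$ first. Then number $N(v)$ so that the ends of each non-edge are consecutive. Finally, number the matched vertices of $T_v$ in the corresponding order. The numbered graph depends only on $\delta$. The automorphisms fixing $v$ are the permutations of $N(v)$ that preserve its non-edges, extended to $T_v$ along the matching. They are generated by swapping the ends of a non-edge and by exchanging two non-edges. The orbit of $v$ consists of the vertices $v'$ with $e_{v'}=g_{v'}=0$. Comparing the numberings that start at $v$ and at $v'$ gives an automorphism from $v$ to $v'$. Together these generate the group.

For a piece with children, sort the children by their numbered graphs and concatenate their numberings. A piece has the same automorphisms as its sparse form. These are generated by the automorphisms of the children and by the exchanges of two children with identical numbered graphs. The tree has fewer than $2n$ nodes, so the time is polynomial. \qed
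\end{proof}

\section{Computing the Ranking}\label{sec:rank}

We combine the two steps. When all rounds of $G$ are closed, the mixed blocks of its final partition are vertex-disjoint by Lemma~\ref{lem:disjoint}. We regard them as pieces, with sides ordered as in $P$. Let $\ell\leq n$ be the total number of their leaves, and let $\Delta\leq n^3$ be the sum of the defects of their prime leaves. Table~\ref{tab:rank} defines the rank $\rho(G)$. Ranks are compared lexicographically, and $(0,0,0)$ plays the role of $0$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
~Condition on $G$ & $\rho(G)$ & ~Action\\
\hline\hline
~$i$ is the first open round & ~$(2,\ n-i,\ n^3-f_i)$~ & ~increase the spread (Lemma~\ref{lem:spread})~\\
\hline
~all rounds closed, $\Delta>0$~ & $(1,\ n-\ell,\ \Delta)$ & ~simplify a leaf (Lemma~\ref{lem:defect})\\
\hline
~all rounds closed, $\Delta=0$ & $(0,0,0)$ & ~label directly (Lemma~\ref{lem:easy})\\
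\hline
\end{tabular}
\medskip
\caption{The rank of a graph $G\in\FF$.}
\label{tab:rank}
\end{table}

\begin{theorem}\label{thm:rank}
For every instance, $\rho$ is a ranking for $\Gamma_0$ with $R=O(n^4)$.
\end{theorem}
\begin{proof}
The three coordinates are non-negative integers bounded by $2$, $n$ and $n^3$. The refinement sequence, flexibility, the decompositions and the defects can be computed in polynomial time from their definitions, and all commute with the action of $\Gamma_0$. This proves (R1).

For (R2), suppose first that $i$ is the first open round. The switches of Lemma~\ref{lem:spread} toggle at most 12 pairs and preserve the $Q_i$-degrees. By Lemma~\ref{lem:stable}, the earlier rounds remain closed and $X_i$ is unchanged. Either round $i$ is still open, with a larger spread, or any open round is later than $i$. In both cases the rank decreases.

Suppose next that all rounds are closed and $\Delta>0$. Apply Lemma~\ref{lem:defect} to a prime leaf of positive defect, toggling the same pairs in $G$. This preserves the $P$-degrees. By Lemma~\ref{lem:stable}, the final partition is unchanged and all rounds remain closed. By Lemma~\ref{lem:local}, either $\ell$ increases, or $\ell$ is unchanged and $\Delta$ decreases. Again the rank decreases.

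For (R3), let $G$ have rank $(0,0,0)$. Each cell of $P$ belongs to at most one mixed block. Number the cell by applying Lemma~\ref{lem:easy} to that block if there is one, and arbitrarily otherwise. Listing the cells in order now gives a linear order on $V$. Let $\lambda\in\Gamma_0$ send the $j^{th}$ vertex of each cell of $P_0$, in this order, to the $j^{th}$ smallest element of that cell. The graph $\lambda(G)$ is determined by the sizes of the cells of $P$, by which blocks are complete or empty, and by the numbered mixed blocks. These data are constant on the orbit of $G$, so $\can(G)=\lambda(G)$ is a canonical form.

Every element of $\Aut(G)$ preserves each cell of $P$. Hence $\Aut(G)$ is the direct product of the automorphism groups of the mixed blocks and the symmetric groups on the remaining cells. Lemma~\ref{lem:easy} supplies the generators. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. When the listing ends, the table contains the keys of every orbit of positive rank, so no later call to \Label\ is a miss.

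\begin{corollary}
Using the table left by the algorithm of Theorem~\ref{thm:main}, every graph in $\FF$ can be mapped to its representative in the list in worst-case polynomial time.
\end{corollary}

\section{Computing Colorings from Degree Matrices}\label{sec:dm}

We return to the question in the introduction. The degree matrix of a coloring of the edges of $K_n$ in $k$ colors is the $n\times k$ matrix whose entry $(v,c)$ is the degree of $v$ in color $c$. Two colorings are \emph{weakly isomorphic} if one is obtained from the other by permuting vertices and colors~\cite{CFIM14}.

\begin{theorem}\label{thm:dm}
Consider the problem of listing, modulo weak isomorphism, all colorings of $K_n$ with a given $n\times k$ degree matrix.
\begin{enumerate}
\item For $k=2$ it can be solved with polynomial delay, with the memory bound of Theorem~\ref{thm:main}.
\item For each fixed $k\geq3$ it cannot be solved with polynomial delay unless $\mathrm{P}=\mathrm{NP}$.
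\end{enumerate}
\end{theorem}
\begin{proof}
(1) We may assume that each row sums to $n-1$. Identify a coloring with its first color class. Let $d$ be the first column and let $P_0$ be the partition by degree. If the two columns differ as multisets, then weak isomorphism on $\FF$ is just isomorphism, and Theorem~\ref{thm:main} applies.

Otherwise choose a permutation $\pi$ with $d(\pi(v))=n-1-d(v)$ for all $v$. Let $\tau\in S_n\times S_2$ be $\pi$ combined with complementation. The weak isomorphism classes in $\FF$ are the orbits of the group $\Gamma=\Gamma_0\cup\tau\Gamma_0$, in which $\Gamma_0$ has index two. We claim that
\[
\rho'(G)=\min\big(\rho(G),\rho(\tau(G))\big)
\]
is a ranking for $\Gamma$. The unordered pair of $\Gamma_0$-orbits of $G$ and $\tau(G)$ depends only on the $\Gamma$-orbit of $G$, which gives (R1). For (R2), take a move that lowers $\rho$ for whichever graph attains the minimum, and apply $\tau^{-1}$ to the move if that graph is $\tau(G)$.

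For (R3), label under $\Gamma_0$ those of $G,\tau(G)$ that have $\rho=0$, and take the least of their canonical forms. Conjugating by $\tau$ if necessary, we also obtain the stabilizer of $G$ in $\Gamma_0$. Its stabilizer in $\Gamma$ is larger only if $G$ and $\tau(G)$ lie in one $\Gamma_0$-orbit. In that case both have been labeled, and the two labelings give the one additional generator. Now apply Lemma~\ref{lem:list}.

(2) This follows from known hardness, and we recall the short reduction. D\"urr, Gui\~nez and Matamala~\cite{DGM} prove that it is NP-hard to decide whether the cells of a grid can be colored in three colors, with a prescribed number of cells of each color in each row and each column. Let $U$ and $W$ be the sets of rows and columns. We may assume that, for each color, the row counts and the column counts have the same total. Use the counts as color degrees on $U\cup W$, adding $|U|-1$ to the first degree of each row and $|W|-1$ to the second degree of each column. Give any further colors degree zero.

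In a coloring with this degree matrix, Lemma~\ref{lem:tight} applied to color~1, with $S=U$ and $T=W$, forces all pairs inside $U$ to have color~1. In the same way all pairs inside $W$ have color~2. So a coloring exists if and only if the grid can be colored. An algorithm with polynomial delay would decide this in polynomial time. \qed
\end{proof}

Theorem~\ref{thm:main} also applies to matrices with row and column symmetry.

\begin{corollary}\label{cor:matrix}
The Boolean matrices with given row and column sums can be listed modulo row and column permutations with delay polynomial in their dimensions, with the memory bound of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
We may assume that the row sums and the column sums have the same total. Take a vertex for each row and each column, with the given sum as its degree. Then increase the degree of each row vertex by the number of other rows. Let $P_0$ partition the rows by degree, and separately the columns by degree. By Lemma~\ref{lem:tight}, in every solution the rows form a clique and the columns form an independent set. The remaining edges encode the matrix, and the orbits of $\Gamma_0$ are the required classes. \qed
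\end{proof}

Applied to incidence matrices, Corollary~\ref{cor:matrix} lists the non-isomorphic hypergraphs with given vertex degrees and edge sizes, where repeated edges are allowed. Loopless multigraphs with a given degree sequence are a special case. The delay is polynomial in the number of vertices and edges.

\section{Conclusion}

We have shown that the graphs with any given degree sequence can be listed modulo isomorphism with polynomial delay, without a polynomial isomorphism test. The proof combines a table of previously identified graphs with an isomorphism-invariant ranking whose only local minima are easy to label. For colorings specified by an arbitrary degree matrix, two colors is the limit unless $\mathrm{P}=\mathrm{NP}$. We leave open whether polynomial memory suffices, and whether polynomial delay is possible for connected graphs with given degrees or for regular colorings in three or more colors.

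\end{document}
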